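\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\md{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Control of SDEs with $L^p$-Dominated Drift, $p>d+2$:\\
A Short Proof of the HJB Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon control, in the weak formulation, of a diffusion in
$\R^d$ with additive noise. The drift and the running cost are Borel functions
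dominated, uniformly in the action, by an element of $L^p([0,T]\times\R^d)$ with
$d+2<p<\infty$. Du and Wei proved that the value function is the unique
$W^{1,2}_p$ solution of the Hamilton--Jacobi--Bellman (HJB) equation. We give a
short proof of their theorem under the same hypotheses. One contraction in $L^p$
solves the HJB equation and also shows that every admissible drift is
integrable. One Dynkin formula for heat potentials then identifies the solution
with the value function. The proof uses no policy iteration, maximum principle
or compactness argument, and it quotes no result on equations with singular
drift.

Under the same hypotheses, the contraction shows that the value functions of the
mollified problems converge in $W^{1,2}_p$ and uniformly. Their limit is the
value function for a suitable countable subset of the actions.
\end{abstract}

\noindent\textbf{Key words.} measurable drift, optimal control, HJB equation,
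heat potential, Dynkin formula

\smallskip
\noindent\textbf{AMS subject classification.} 93E20, 35Q93

\section{Introduction}

This paper concerns the controlled stochastic differential equation (SDE)
\begin{subequations}\label{eq:problem}
\begin{equation}\label{eq:state}
\md X_t=b(t,X_t,\alpha_t)\md t+\sqrt2\md W_t,\qquad X_s=x\in\R^d,
\end{equation}
together with the cost and the value function
\begin{equation}\label{eq:value}
J(\mathbb A;s,x)=\E\int_s^Tf(t,X_t,\alpha_t)\md t,\qquad
V(s,x)=\inf_{\mathbb A\in\mathfrak A_{s,T}(x)}J(\mathbb A;s,x).
\end{equation}
\end{subequations}
The infimum runs over the weak control systems described at the end of this
section. Actions range over a Borel subset $A$ of a Polish space. All that is
asked of $b$ and $f$ is that they be Borel and satisfy $|b|+|f|\le\Phi(t,x)$ for
some $\Phi\in L^p([0,T]\times\R^d)$, where $d+2<p<\infty$.

Without control, such drifts have a long history: weak solutions go back to
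Portenko~\cite{Po}, and strong solutions to Krylov and R\"ockner~\cite{KR}. For
the control problem, Du and Wei \cite[Theorem~2.1]{DW} proved that the HJB
equation
\begin{equation}\label{eq:hjb}
\partial_tu+\Delta u+\inf_{a\in A}\{b(t,x,a)\cdot\nabla u+f(t,x,a)\}=0,
\qquad u(T,\cdot)=0,
\end{equation}
has exactly one solution in $W^{1,2}_p$, and that this solution is $V$. Theirs
is the only proof we know at this level of generality. It constructs the
solution by policy iteration, which calls for the Sobolev theory of linear
equations with singular drift, a sequence of weighted approximate selectors, a
maximum principle on the whole space, and a compactness argument. The maximum
principle and the identification with $V$ rest in turn on a Krylov estimate, an
It\^o formula for Sobolev functions, and the strong solvability of SDEs with
$L^p$ drift.

The present paper proves the same statement (Theorem~\ref{thm:main}) without
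taking any of these results as input. Our unknown is the source
$g=-(\partial_t+\Delta)u$, so that $u$ is the heat potential $Kg$. The condition
$p>d+2$ says exactly that the gradient of the heat kernel lies in the dual of
$L^p$, and this has three consequences.
\begin{enumerate}
\item Equation \eqref{eq:hjb} is the fixed point equation of a contraction in
$L^p$. Existence and uniqueness come together, on the whole time interval.
\item Dynkin's formula extends from smooth functions to every $Kg$ with
$g\in L^p$, along any process \eqref{eq:state} whose drift is integrable.
\item The same contraction solves $\partial_tv+\Delta v+\Phi(1+|\nabla v|)=0$,
and Dynkin's formula for $v$, after stopping, shows that every admissible drift
is integrable. This takes the place of the Krylov estimate.
\end{enumerate}
The equality $V=u$ is then read off from a single identity, which also gives the
Bellman principle and near-optimal feedbacks (Corollary~\ref{cor:bellman}). Only
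weak solutions of the closed-loop equation are needed, and Girsanov's theorem
provides them.

The contraction also handles the mollification scheme of \cite[Section~3]{DW}.
It is shown there that the mollified values $V_\eps$ satisfy
$\liminf V_\eps\ge V$, that the inequality can be strict, and that $V_\eps\to V$
locally uniformly if $A$ is countable. Under the hypotheses above we show that
$V_\eps$ converges in $W^{1,2}_p$ and uniformly whether or not $A$ is countable,
and we identify the limit (Theorem~\ref{thm:moll}).

The individual devices have precedents, and our contribution is to reduce the
theorem to so few of them. From \cite{DW} we keep the plan of solving the
equation first and verifying afterwards with approximate selectors. From its
Appendix~B we borrow the stopping of $\int|b|\md t$ and the use of $L^p$ duality
for occupation measures. Solving a semilinear HJB equation by a contraction in a
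weighted norm is standard in the theory of mild solutions; see
\cite[Chapter~4]{FGS}. Fedrizzi and Flandoli~\cite{FF} iterate the linear map
$g\mapsto b\cdot\nabla Kg$ in order to treat uncontrolled singular SDEs by the
heat equation alone, and our contraction is a nonlinear version of theirs.
Federico and Gozzi~\cite{FG} prove verification theorems by a Dynkin formula
applied directly to mild solutions, for additively controlled
Ornstein--Uhlenbeck processes in Hilbert spaces. The construction of weak
solutions from Khas'minskii's moment bound~\cite{Kh} and Girsanov's theorem is
the known one (see \cite{KR,FF}); we include it in full.

Other recent work on measurable coefficients lets the control act on the
diffusion as well. De Feo~\cite{dF} treats infinite-horizon problems.
Criens~\cite{Cr} and Criens, Park and Park~\cite{CPP} relate value functions to
$L^p$-viscosity solutions when the drift has an $L^d$ envelope. Miao~\cite{Mi}
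proves Sobolev convergence of policy iteration on bounded domains, for bounded
coefficients and under structural conditions on the diffusion matrix. Those
equations are fully nonlinear, whereas our argument depends on the noise being
additive.

\section*{Preliminaries}

Throughout, $T>0$ and $d+2<p<\infty$. We write $z=(t,x)$ for a point of
$Q_T=[0,T]\times\R^d$, and $L^q=L^q(Q_T)$, $q'=q/(q-1)$. The space $W^{1,2}_p$
consists of the functions $u$ with $u,\partial_tu,\nabla u,D^2u\in L^p$. The
heat kernel and the heat potential are
\[
\Gamma(t,x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)},\qquad
Kg(s,x)=\int_s^T\!\!\int_{\R^d}\Gamma(t-s,x-y)\,g(t,y)\md y\md t .
\]

Apart from basic real analysis and the classical theorems of It\^o, Novikov and
Girsanov, we quote two textbook facts.

\begin{description}
\item[(F1)] \emph{Heat equation} (\cite[Chapter~IV]{LSU},
\cite[Chapters~4 and~5]{Kr}). The operator $K$ is a bounded bijection from $L^p$
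onto $\{u\in W^{1,2}_p:u(T,\cdot)=0\}$, with inverse $-(\partial_t+\Delta)$.

\item[(F2)] \emph{Measurable selection} (\cite[Propositions~7.47 and~7.50]{BS}).
Let $A$ be a nonempty Borel subset of a Polish space, let $F:Q_T\times A\to\R$
be Borel, and suppose that $m=\inf_{a\in A}F(\cdot,a)$ is finite a.e. Then $m$
is Lebesgue measurable, and for each $\eta>0$ there is a Borel map
$\theta:Q_T\to A$ with $F(z,\theta(z))\le m(z)+\eta$ for a.e.\ $z$.
\end{description}

In (F2), the universally measurable selector of \cite{BS} has been changed on a
null set to make it Borel. Both facts also underlie the proof in \cite{DW}, and
neither involves a drift. Indeed, the solvability in (F1) is the case of
Theorem~\ref{thm:main}(i) with $b=0$ and a single action.

The following estimate is used in every part of the proof.

\begin{lemma}[Heat potentials]\label{lem:heat}
Let $j\in\{0,1\}$ and $(d+2)/(2-j)<q<\infty$. For $g\in L^q$ the function
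$\nabla^jKg$ is continuous, and for $\lambda\ge0$
\begin{equation}\label{eq:heat}
\sup_{Q_T}e^{\lambda t}|\nabla^jKg|\le c_{j,q}(\lambda)\,\|e^{\lambda t}g\|_{L^q},
\end{equation}
where $c_{j,q}(\lambda):=\|e^{-\lambda t}\nabla^j\Gamma\|_{L^{q'}}$ is finite
and tends to $0$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
By scaling, $\|\nabla^j\Gamma(t,\cdot)\|_{L^{q'}(\R^d)}=Ct^{-j/2-d/(2q)}$. This
belongs to $L^{q'}(0,T)$ precisely when $(d+2)/q<2-j$. So $c_{j,q}(0)<\infty$,
and $c_{j,q}(\lambda)\to0$ by dominated convergence. Now $\nabla^jKg$ is the
space-time convolution of a function in $L^{q'}$ with one in $L^q$, hence
continuous. Writing $e^{\lambda s}=e^{-\lambda(t-s)}e^{\lambda t}$ under the
integral and applying H\"older's inequality gives \eqref{eq:heat}.
\end{proof}

In particular, $K$ and $\nabla K$ are bounded operators from $L^p$ to
$C_b(Q_T)$. The next lemma contains all that we need about state equations.

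\begin{lemma}[Dynkin formula and weak existence]\label{lem:state}
Let $0\le s\le r\le T$ and $x\in\R^d$.

{\rm(i)} Let $\md X_t=\beta_t\md t+\sqrt2\md W_t$ on $[s,r]$ with $X_s=x$, where
$\beta$ is progressively measurable. Let $\tau$ be a stopping time with values
in $[s,r]$ such that $\E\int_s^\tau|\beta_t|\md t<\infty$. Then every Borel
$g\in L^p$ satisfies $\E\int_s^\tau|g(t,X_t)|\md t<\infty$ and
\begin{equation}\label{eq:dynkin}
Kg(s,x)-\E\,Kg(\tau,X_\tau)
=\E\int_s^\tau\big[g(t,X_t)-\beta_t\cdot\nabla Kg(t,X_t)\big]\md t .
\end{equation}
In particular, $\E\int_s^\tau\mathbf 1_N(t,X_t)\md t=0$ for every Borel set
$N\subset Q_T$ of Lebesgue measure zero.

{\rm(ii)} If $B:Q_T\to\R^d$ is Borel and $|B|\in L^p$, then
$\md X_t=B(t,X_t)\md t+\sqrt2\md W_t$, $X_s=x$, has a weak solution on $[s,r]$.
\end{lemma}

Both parts are deduced from Lemma~\ref{lem:heat} in Appendix~\ref{app}.

\subsection*{Problem Formulation}

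The setting is that of \cite{DW}. The action set $A$ is a nonempty Borel subset
of a Polish space.

\begin{assumption}\label{ass}
The functions $b:Q_T\times A\to\R^d$ and $f:Q_T\times A\to\R$ are Borel. For
some Borel $\Phi\in L^p$, where $d+2<p<\infty$,
\[
|b(z,a)|+|f(z,a)|\le\Phi(z),\qquad(z,a)\in Q_T\times A .
\]
\end{assumption}

For $0\le s\le r\le T$, an element $\mathbb A$ of $\mathfrak A_{s,r}(x)$
consists of a filtered probability space with the usual conditions, a
$d$-dimensional Brownian motion $W$ for that filtration, a progressively
measurable $A$-valued process $\alpha$, and a continuous adapted process $X$
solving \eqref{eq:state} on $[s,r]$. As usual, this includes the requirement
$\int_s^r|b(t,X_t,\alpha_t)|\md t<\infty$ a.s. No moment condition is imposed,
and $\E$ denotes expectation in the system at hand. The proof below shows along
the way that $\mathfrak A_{s,r}(x)$ is nonempty and that the cost $J$ is well
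defined.

Section~\ref{sec:hjb} states and proves the main theorem.
Section~\ref{sec:moll}, which is not needed for it, treats mollification.
Appendix~\ref{app} proves Lemma~\ref{lem:state}.

\section{HJB Equation, Value Function, and Bellman Principle}\label{sec:hjb}

\subsection{Main Results}

A Sobolev solution of \eqref{eq:hjb} is a function in $W^{1,2}_p$ that vanishes
at time $T$ and satisfies the equation almost everywhere.

\begin{theorem}[{Du and Wei \cite[Theorem~2.1]{DW}}]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq:hjb} has exactly one Sobolev solution
$u\in W^{1,2}_p$.
\item[\rm(ii)] The continuous version of $u$ equals $V$ at every point of $Q_T$.
\end{enumerate}
\end{theorem}

The proof gives the following at the same time; compare
\cite[Theorems~2.4 and~2.6]{DW}.

\begin{corollary}[Bellman principle and near-optimal feedbacks]\label{cor:bellman}
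Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\rm(i)] For $0\le s\le r\le T$ and $x\in\R^d$,
\[
V(s,x)=\inf_{\mathbb A\in\mathfrak A_{s,r}(x)}
\E\Big[\int_s^rf(t,X_t,\alpha_t)\md t+V(r,X_r)\Big].
\]
\item[\rm(ii)] For each $\eta>0$ there is a Borel map $\theta:Q_T\to A$ with the
following property. For every $(s,x)\in Q_T$, some system in
$\mathfrak A_{s,T}(x)$ has $\alpha_t=\theta(t,X_t)$, and every such system
satisfies $J(\mathbb A;s,x)\le V(s,x)+\eta(T-s)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The closed-loop equation in (ii) is known to have a strong solution \cite{KR}.
Theorem~\ref{thm:main} does not involve this fact, and we neither use nor
reprove it.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}: One Contraction, Used Twice}

By Lemma~\ref{lem:heat} we can fix $\lambda$ with
$c_{1,p}(\lambda)\|\Phi\|_{L^p}\le\frac12$. Give $L^p$ the equivalent norm
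$\|g\|_*=\|e^{\lambda t}g\|_{L^p}$.

\begin{proposition}\label{prop:fix}
Let $G(z,P)$ be Lebesgue measurable in $z\in Q_T$ for each $P\in\R^d$. Suppose
that, for a.e.\ $z$ and all $P,P'$,
\begin{equation}\label{eq:G}
|G(z,0)|\le\Phi(z),\qquad|G(z,P)-G(z,P')|\le\Phi(z)|P-P'|.
\end{equation}
Then $Sg=G(\cdot,\nabla Kg)$ maps $(L^p,\|\cdot\|_*)$ into itself with Lipschitz
constant at most $\frac12$. Hence $S$ has exactly one fixed point.
\end{proposition}

\begin{proof}
The function $Sg$ is measurable because $G$ is continuous in $P$, and
$|Sg|\le(1+\sup|\nabla Kg|)\Phi\in L^p$. By \eqref{eq:G} and \eqref{eq:heat},
\[
e^{\lambda t}|Sg_1-Sg_2|\le\Phi\,e^{\lambda t}|\nabla K(g_1-g_2)|
\le\Phi\,c_{1,p}(\lambda)\|g_1-g_2\|_*\quad\text{a.e.}
\]
Take $L^p$ norms and apply Banach's fixed point theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bellman}]
Put
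\[
H(z,P,a)=b(z,a)\cdot P+f(z,a),\qquad h(z,P)=\inf_{a\in A}H(z,P,a).
\]

\emph{Step 1: existence and uniqueness.}
The function $h$ is measurable in $z$ by (F2), and it inherits \eqref{eq:G} from
the functions $H(\cdot,\cdot,a)$. By (F1), the Sobolev solutions of
\eqref{eq:hjb} are exactly the functions $Kg$ with $g\in L^p$ and
$g=h(\cdot,\nabla Kg)$ a.e. So Proposition~\ref{prop:fix} proves
Theorem~\ref{thm:main}(i). Fix a Borel version of this $g$. Then $u=Kg$ is the
continuous version of the solution.

\smallskip
\emph{Step 2: integrability.}
Apply Proposition~\ref{prop:fix} to $G(z,P)=\Phi(z)(1+|P|)$. This gives a
function $v=K\bar g\ge0$ with $\bar g=\Phi(1+|\nabla v|)$; since $K$ ignores
null sets, we may take the last equality to hold everywhere. For
$\mathbb A\in\mathfrak A_{s,r}(x)$, set
\[
\beta_t=b(t,X_t,\alpha_t),\qquad
\tau_n=r\wedge\inf\Big\{t\in[s,r]:\int_s^t|\beta_\sigma|\md\sigma\ge n\Big\}.
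\]
Then $\int_s^{\tau_n}|\beta_t|\md t\le n$, and
$\bar g(t,X_t)-\beta_t\cdot\nabla v(t,X_t)\ge\Phi(t,X_t)$. Formula
\eqref{eq:dynkin} for $\bar g$ and $\tau_n$ therefore gives
$\E\int_s^{\tau_n}\Phi(t,X_t)\md t\le v(s,x)$. Since $\tau_n\uparrow r$ a.s.,
\[
\E\int_s^r\Phi(t,X_t)\md t\le v(s,x)<\infty .
\]
Thus the running cost is integrable, and Lemma~\ref{lem:state}(i) applies with
$\tau=r$.

\smallskip
\emph{Step 3: $V=u$.}
For every $\mathbb A\in\mathfrak A_{s,r}(x)$, formula \eqref{eq:dynkin} for $g$
and $\tau=r$ can be written as
\begin{equation}\label{eq:gap}
\begin{aligned}
&\E\Big[\int_s^rf(t,X_t,\alpha_t)\md t+u(r,X_r)\Big]-u(s,x)\\
&\qquad=\E\int_s^r\big[H\big(t,X_t,\nabla u(t,X_t),\alpha_t\big)-g(t,X_t)\big]\md t .
\end{aligned}
\end{equation}
Outside a Borel null set we have $g(z)=\inf_{a}H(z,\nabla u(z),a)$, and by
Lemma~\ref{lem:state}(i) the process $(t,X_t)$ spends no time in null sets.
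Hence the right side of \eqref{eq:gap} is nonnegative.

Given $\eta>0$, (F2) provides a Borel map $\theta:Q_T\to A$ with
$H(z,\nabla u(z),\theta(z))\le g(z)+\eta$ for a.e.\ $z$.
Lemma~\ref{lem:state}(ii), applied to $B(z)=b(z,\theta(z))$, gives a system in
$\mathfrak A_{s,r}(x)$ with $\alpha_t=\theta(t,X_t)$. For any such system the
right side of \eqref{eq:gap} is at most $\eta(r-s)$.

So the infimum of \eqref{eq:gap} over $\mathfrak A_{s,r}(x)$ is zero. For $r=T$
this says that $V(s,x)=u(s,x)$, which is Theorem~\ref{thm:main}(ii). For general
$r$ it is then Corollary~\ref{cor:bellman}(i), and the preceding paragraph gives
Corollary~\ref{cor:bellman}(ii).
\end{proof}

\section{Mollification Scheme and Its Limit}\label{sec:moll}

Let $\zeta\in C_c^\infty(\R^{1+d})$ be nonnegative with integral one, and put
$\zeta_\eps(z)=\eps^{-d-1}\zeta(z/\eps)$. Functions on $Q_T$ are extended by
zero. As in \cite{DW}, let $V_\eps$ be the value function for the coefficients
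\[
b_\eps(\cdot,a)=\zeta_\eps*b(\cdot,a),\qquad
f_\eps(\cdot,a)=\zeta_\eps*f(\cdot,a).
\]
These satisfy Assumption~\ref{ass} with the envelope
$\Phi_\eps=\zeta_\eps*\Phi$, and $\|\Phi_\eps\|_{L^p}\le\|\Phi\|_{L^p}$.

\subsection{Main Result}

Since $L^p$ is separable, there is a countable set $A_0\subset A$ such that
\begin{equation}\label{eq:dense}
\{(b,f)(\cdot,a):a\in A_0\}\ \text{ is dense in }\ \{(b,f)(\cdot,a):a\in A\}
\ \text{ for the $L^p$ norm.}
\end{equation}
Let $V^0$ be the value function of \eqref{eq:problem} with the actions
restricted to $A_0$.

\begin{theorem}\label{thm:moll}
Let Assumption~\ref{ass} hold, and let $A_0\subset A$ be a countable set
satisfying \eqref{eq:dense}. Then, as $\eps\downarrow0$, $V_\eps\to V^0$ in
$W^{1,2}_p$ and uniformly on $Q_T$.
\end{theorem}

Clearly $V^0\ge V$, and for countable $A$ we may take $A_0=A$. The theorem thus
contains \cite[Proposition~3.1 and Theorem~3.3]{DW}. In the counterexample
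\cite[Example~3.4]{DW}, all actions give the same element of $L^p$, so $A_0$ can
be a single point and the limit problem has no control left.

\subsection{Proof of Theorem~\ref{thm:moll}}

Let $h_\eps$ and $h^0$ be the counterparts of $h$ for the mollified and the
restricted problem. Since $\zeta_\eps\in L^{p'}(\R^{1+d})$, the value
$(b_\eps,f_\eps)(z,a)$ depends continuously on $(b,f)(\cdot,a)\in L^p$. By
\eqref{eq:dense}, the infimum defining $h_\eps$ may therefore be taken over
$A_0$, and so
\[
\zeta_\eps*h^0(\cdot,P)\le h_\eps(\cdot,P)\le\zeta_\eps*H(\cdot,P,a),
\qquad P\in\R^d,\ a\in A_0 .
\]
Almost every $z$ is a Lebesgue point of $\Phi$ and of all the countably many
functions $h^0(\cdot,P)$ and $H(\cdot,P,a)$ with $P\in\mathbb Q^d$ and
$a\in A_0$. At such a point, letting $\eps\downarrow0$ and then taking the
infimum over $a\in A_0$ shows that $h_\eps(z,P)\to h^0(z,P)$ for rational $P$.
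This extends to all $P$, because $h_\eps(z,\cdot)$ is Lipschitz with constant
$\Phi_\eps(z)\to\Phi(z)$. Consequently
\[
R_\eps:=h_\eps(\cdot,\nabla V^0)-h^0(\cdot,\nabla V^0)\to0\quad\text{a.e.}
\]
With $M=1+\sup|\nabla V^0|$ we have $|R_\eps|\le M(\Phi_\eps+\Phi)$, and hence
$|R_\eps|\le\min\{|R_\eps|,2M\Phi\}+M|\Phi_\eps-\Phi|$. Both terms tend to zero
in $L^p$, the first by dominated convergence.

By Section~\ref{sec:hjb}, $V_\eps=Kg_\eps$ and $V^0=Kg^0$, where
$g^0=h^0(\cdot,\nabla V^0)$ and $g_\eps$ is the fixed point of
$S_\eps g=h_\eps(\cdot,\nabla Kg)$. As $\|\Phi_\eps\|_{L^p}\le\|\Phi\|_{L^p}$,
every $S_\eps$ is a $\frac12$-contraction for the same norm $\|\cdot\|_*$. From
$g_\eps-g^0=S_\eps g_\eps-S_\eps g^0+R_\eps$ we get
\[
\|g_\eps-g^0\|_*\le2\|R_\eps\|_*\to0 .
\]
The theorem now follows from (F1) and Lemma~\ref{lem:heat}. \qed

\appendix
\section{Proof of Lemma~\ref{lem:state}}\label{app}

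\begin{proof}[Proof of part {\rm(i)}]
Let $D=(0,T)\times\R^d$, and define a finite Borel measure on $D$ by
$\nu(E)=\E\int_s^\tau\mathbf 1_E(t,X_t)\md t$. We must show that every Borel
$g\in L^p$ is $\nu$-integrable, with integral
\[
\Lambda(g):=Kg(s,x)-\E\,Kg(\tau,X_\tau)
+\E\int_s^\tau\beta_t\cdot\nabla Kg(t,X_t)\md t .
\]
By Lemma~\ref{lem:heat} and the hypothesis on $\beta$, the linear functional
$\Lambda$ is bounded on $L^p$. So $\Lambda(g)=\int_Dg\rho\md z$ for some
$\rho\in L^{p'}$. If $g\in C_c^\infty(D)$, then $Kg$ is smooth with bounded
derivatives and $(\partial_t+\Delta)Kg=-g$, so the classical It\^o formula gives
$\int g\md\nu=\Lambda(g)$. Test functions determine Radon measures, and
therefore $\md\nu=\rho\md z$. This proves all the assertions.
\end{proof}

\begin{proof}[Proof of part {\rm(ii)}]
It suffices to take $r=T$. Let $\widetilde W$ be a Brownian motion on a filtered
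probability space with the usual conditions. Put
$X_t=x+\sqrt2(\widetilde W_t-\widetilde W_s)$ and $\psi=|B|^2/4\in L^{p/2}$. By
Lemma~\ref{lem:heat} with $j=0$ and $q=p/2$, there is $\mu\ge0$ with
$c_{0,p/2}(\mu)\|\psi\|_{L^{p/2}}\le\frac12$. Define $w_0=1$ and
$w_{n+1}=K(\psi w_n)$. Then \eqref{eq:heat} gives
$\sup e^{\mu t}w_{n+1}\le\frac12\sup e^{\mu t}w_n$, so that
$w_n\le2^{-n}e^{\mu T}$. Since $\Gamma$ is the transition density of $X$,
\[
\E\exp\int_s^T\psi(t,X_t)\md t
=\sum_{n\ge0}\E\!\!\int\limits_{s<t_1<\dots<t_n<T}\prod_{i=1}^n\psi(t_i,X_{t_i})\md t_i
=\sum_{n\ge0}w_n(s,x)\le2e^{\mu T}.
\]
This is Novikov's condition $\E\exp\big(\frac12\int_s^T|\gamma_t|^2\md t\big)<\infty$
for $\gamma_t=B(t,X_t)/\sqrt2$. By Girsanov's theorem \cite[Section~3.5]{KS},
the process $W_t=\widetilde W_t-\int_s^t\gamma_\sigma\md\sigma$, $t\in[s,T]$, is
a Brownian motion under an equivalent probability measure. Under that measure,
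$\md X_t=B(t,X_t)\md t+\sqrt2\md W_t$.
\end{proof}

\end{document}
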